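# The Sample Threshold for Suboptimal Local Minima of Deep Pyramidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly independent inputs, a local minimum of a pyramidal network is global as soon as its weight matrices have full rank. Nguyen and Hein conjectured that the rank condition can be dropped. We determine, up to an absolute constant, for how many samples this is true. For a network with widths $n_1\ge\dots\ge n_L=m$ and at least six outputs, the threshold is $\min\{n_{L-3},\,n_{L-2}n_{L-1}/m\}$. Below it, every local minimum is global for all labels. Above it, there are realizable labels with a suboptimal local minimum. The result covers the sigmoid, tanh and softplus activations.

## 1. Introduction

One explanation for the success of local search in deep learning is that large networks have few suboptimal local minima. For nonlinear networks, the basic rigorous result of this kind goes back to Gori and Tesi (1992). If the inputs are linearly independent and the widths do not increase towards the output, then critical points with full-rank weights are globally optimal. Nguyen and Hein (2017) generalized this result and transferred it to arbitrary data by letting a wide layer supply the independent inputs.

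These theorems say nothing about low-rank weights. Nguyen and Hein expected such points to be harmless, since more expressive networks lie arbitrarily close to them. They conjectured that all local minima are global, both for independent inputs and for networks with a wide layer. The second conjecture was refuted by Petzka and Sminchisescu (2021) and by Ding et al. (2022), using low-dimensional inputs.

In this paper we ask for which architectures and sample sizes the first conjecture holds. We prove upper and lower bounds which match at every depth. For hidden layers of equal width $n$ and $m\ge 6$ outputs, the number of samples needed to create a suboptimal local minimum is as follows.

| Hidden layers | Samples needed |
|---|---|
| one | no number suffices |
| two | $\Theta(n^2/m)$ |
| three or more | between $n+2$ and $3n$ |

Thus a parameter count governs networks with two hidden layers. From three hidden layers on, the width has to be linear in the sample size even though the inputs are already independent. We also show that the quadratic term is relevant for ordinary labels: with enough samples, every balanced classification problem with at least four classes has a local minimum which confuses all but two of them.

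## 2. Feedforward Networks and Free Layers

Let $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times m}$ contain the inputs and labels, and write $[n]=\{1,\dots,n\}$. A network with $L$ layers has parameters $W_k\in\mathbb R^{n_{k-1}\times n_k}$ and $b_k\in\mathbb R^{n_k}$, where $W_1$ has $d$ rows and $n_L=m$. It computes
$$F_0=X,\qquad G_k=F_{k-1}W_k+\mathbf 1b_k^T,\qquad F_k=\sigma(G_k)\ \ (k<L),\qquad F_L=\tau(G_L).$$
The output activation $\tau$ is either $\sigma$, as in Nguyen and Hein (2017), or the identity. The rows of $F_k$ and $G_k$ are denoted by $f_{k,i}$ and $g_{k,i}$. The objective is
$$\Phi=\sum_{i,j}l\big((F_L-Y)_{ij}\big).$$
With $\Delta_k=\partial\Phi/\partial G_k$, backpropagation reads
$$\Delta_k=(\Delta_{k+1}W_{k+1}^T)\circ\sigma'(G_k),\qquad \nabla_{W_k}\Phi=F_{k-1}^T\Delta_k,\qquad \nabla_{b_k}\Phi=\Delta_k^T\mathbf 1. \tag{1}$$

For $k\in[L-1]$, let $\Phi_k$ be the objective in which $F_k$ is replaced by an unconstrained variable $Z\in\mathbb R^{N\times n_k}$ with rows $z_i$. It is a function of $Z$ and $(W_j,b_j)_{j>k}$, and we call $k$ its *free layer*.

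## 3. Main Result

We recall what is known and then state the threshold. The two bounds behind it are proved in Section 4.

### 3.1 Previous Work

Our starting point is the following result, which holds under Assumptions 3.2 below.

**Theorem 3.1** (Nguyen and Hein, 2017, Theorem 3.4). *If $\operatorname{rank}[X,\mathbf 1]=N$, then a critical point of $\Phi$ with $\operatorname{rank}W_k=n_k$ for all $k\ge2$ is a global minimum.*

Their Theorem 3.8 replaces independence of the inputs by a layer with $n_k\ge N-1$ and a non-singular Hessian block for upper layers including $k+1$. A kernel vector of $[F_k,\mathbf 1]$ would make this block singular. So that theorem also concerns points at which a pyramid receives independent inputs.

Nouiehed and Razaviyayn (2018) extended Theorem 3.1 to local minima of non-smooth networks, keeping the rank condition. Nguyen (2019) and Li et al. (2022) exclude bad valleys and basins, which leaves room for non-strict local minima. Petzka and Sminchisescu (2021) obtain such minima in wide networks by duplicating units. The deep examples of Ding et al. (2022) need $d(d+3)/2<N$. Neither construction has independent inputs.

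The product $n_{L-2}n_{L-1}$ appears in Soudry and Carmon (2016). Their guarantee is for piecewise linear networks with multiplicative noise, and it holds for almost all values of the lower weights. Ours has no exceptional set. We know of no published result which locates the threshold.

We use three ideas from this literature. Moving along a kernel to produce new local minima is the method of Laurent and von Brecht (2018) for linear networks. Transferring local minima through open maps follows Nouiehed and Razaviyayn (2018). Ding et al. (2022) use the sign of $\sigma''$ to restrict the directions in which the output can move, and Lemma 4.8 is a relative of their argument.

### 3.2 The Threshold and Discussion

The following assumptions are in force throughout.

**Assumptions 3.2.**

1. $\operatorname{rank}[X,\mathbf 1]=N$ and $n_1\ge\dots\ge n_L=m$.
2. $\sigma$ is real analytic and bounded from below, and $\sigma'>0$.
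3. $l\in C^2(\mathbb R)$, and every zero of $l'$ minimizes $l$.

Sigmoid, tanh and softplus satisfy the second item. By the second and third items, $\Delta_L=0$ implies global optimality. In all conditions on the widths we use the convention $n_0=\infty$.

**Theorem 3.3.** *Let $L\ge3$ and*
$$M=\min\Big\{n_{L-3},\ \frac{n_{L-2}\,n_{L-1}}{m}\Big\}.$$

1. *If $N\le M/4$, then for every $Y$ all local minima of $\Phi$ are global.*
2. *Let $m\ge6$, or let $L=3$ and $m\ge3$. If $N\ge5M$, then there is a $Y$ for which the squared loss has minimum zero and has a local minimum of positive value.*

This follows from two more precise statements.

**Theorem 3.4.** *Let $L\ge 2$. For every $Y$, all local minima of $\Phi$ are global in each of the following cases:*

1. $n_{L-1}\ge N-1$;
2. $n_{L-2}\ge n_{L-1}+N-1$;
3. $L\ge 3$, $\ n_{L-3}\ge n_{L-2}+N-1$ *and* $(n_{L-2}-m+1)(n_{L-1}-m+1)>(N-1)(m-1)$.

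**Theorem 3.5.** *Let $l(a)=a^2$. In each of the following cases there is a $Y$ such that $\min\Phi=0$ and $\Phi$ has a local minimum of positive value:*

1. $L\ge3$, $\ m\ge3$ *and* $N\ge \dfrac{n_{L-2}n_{L-1}}{m-2}+n_{L-2}+n_{L-1}$;
2. $L\ge4$, $\ m\ge6$ *and* $N\ge n_{L-3}+n_{L-2}+n_{L-1}$.

**Proof of Theorem 3.3.** Let $N\le M/4$ and suppose that the first two cases of Theorem 3.4 fail. Then $n_{L-1}<N$ and $n_{L-2}<2N$. Hence $n_{L-3}\ge 4N>n_{L-2}+N$, and $n_{L-2}n_{L-1}\ge4Nm$ gives $n_{L-1}>2m$. The product in the third case therefore exceeds $n_{L-2}n_{L-1}/4\ge Nm$.

For the second claim, the two bounds in Theorem 3.5 are at most $5n_{L-2}n_{L-1}/m$ and $3n_{L-3}$, respectively. ∎

Let $N^*$ be the least $N$ for which the squared loss has a suboptimal local minimum for some $Y$. It does not depend on $X$, because $(W_1,b_1)\mapsto G_1$ is linear and surjective. Theorems 3.4 and 3.5 give the table in the introduction. For steep pyramids they also give the leading constant:
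$$N^*=(1+o(1))\,M\qquad\text{as}\qquad m,\ \ n_{L-1}/m,\ \ n_{L-3}/n_{L-2}\to\infty .$$

Adding a wide layer can lower the threshold. For ten outputs and hidden widths $(512,256)$ we obtain $13805<N^*\le17152$. For hidden widths $(4096,512,256)$ we obtain $3585<N^*\le4864$.

Both theorems carry over to inputs which are merely distinct, provided that $n_k\ge N-1$ and the layers above $k$ form a pyramid. One applies them to that pyramid. Theorem 3.4 then covers every local minimum with $\operatorname{rank}[F_k,\mathbf 1]=N$. Lemma 4.5 shows that this rank is attainable, and the points of Theorem 3.5 remain local minima when the lower layers vary, since they are constructed for a free layer.

## 4. Proof of Main Result

Below the threshold we show that one of the last hidden layers may be treated as free, and we then use a dimension count. Above the threshold we give two samples the same features but different labels. Further samples are arranged so that separating this pair costs more than it gains.

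### 4.1 Below the Threshold

We repeatedly use the fact that a point which is close enough to a local minimum, and has the same value, is itself a local minimum.

**Lemma 4.1.** *Let $k\in[L-1]$ and $n_{k-1}\ge n_k+N-1$. At a local minimum of $\Phi$, the point $(F_k,(W_j,b_j)_{j>k})$ is a local minimum of $\Phi_k$.*

**Proof.** The map $(W_1,b_1)\mapsto F_1$ is a submersion and hence open, which settles $k=1$.

For $k\ge2$, let $V_j$ be the span of the differences of the rows of $F_j$, so that $\dim V_j\le N-1$. Let $\mathcal A$ be the affine space of tuples $(\tilde W_2,\dots,\tilde W_k)$ for which $\tilde W_{j+1}^T$ agrees with $W_{j+1}^T$ on $V_j$. After adjusting the biases, these tuples leave every $G_j$ unchanged. The Jacobian of $f_{1,i}\mapsto f_{k,i}$ is
$$J_i=D_{k,i}\tilde W_k^T\cdots D_{2,i}\tilde W_2^T,\qquad D_{j,i}=\operatorname{diag}\sigma'(g_{j,i}).$$
For $j<k$ choose a subspace $C_j\subset\mathbb R^{n_j}$ of dimension $n_k$ with $C_j\cap V_j=\{0\}$, and put $C_k=\mathbb R^{n_k}$. For each fixed $i$, some element of $\mathcal A$ satisfies $D_{j+1,i}\tilde W_{j+1}^TC_j=C_{j+1}$ for all $j<k$. Thus $\det(J_iJ_i^T)$ is a non-zero polynomial on $\mathcal A$.

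It follows that arbitrarily close to the given point there is an element of $\mathcal A$ at which all $J_i$ are surjective. It is a local minimum of $\Phi$ at which $(W_1,b_1)\mapsto F_k$ is a submersion, and the claim follows. ∎

**Lemma 4.2.** *At every local minimum of $\Phi_k$ we have $\Delta_{k+1}=0$.*

**Proof.** Stationarity gives $\Delta_{k+1}W_{k+1}^T=0$ and $Z^T\Delta_{k+1}=0$. If $W_{k+1}$ has full column rank, we are done. Otherwise there is a $v\ne0$ with $W_{k+1}^Tv=0$, because $n_k\ge n_{k+1}$. For all small $x\in\mathbb R^N$, replacing $Z$ by $Z+xv^T$ gives a local minimum with the same $\Delta_{k+1}$. Hence $vx^T\Delta_{k+1}=0$ for all small $x$. ∎

**Lemma 4.3.** *At a local minimum of $\Phi_{L-2}$, let $\dot F$ be the derivative of $F_{L-1}$ in some direction of the variables $(Z,W_{L-1})$. If $\dot FW_L=0$, then $\dot F^T\Delta_L=0$.*

**Proof.** Lemma 4.2 and (1) give $\Delta_LW_L^T=0$ and $F_{L-1}^T\Delta_L=0$. Move by $t$ in the given direction, obtaining features $F(t)$, and replace $W_L$ by $W_L+t^2A$. Then $G_L$ changes by
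$$H=(F(t)-F(0))W_L+t^2F(t)A=O(t^2).$$
The objective changes by
$$\langle\Delta_L,H\rangle+O(t^4)=t^3\langle\dot F^T\Delta_L,A\rangle+O(t^4).$$
This must be non-negative for every $A$ and all small $t$. ∎

**Proof of Theorem 3.4.** *Case 1.* We show by induction that $\Delta_k=0$ at every local minimum. For $k=1$ this follows from $[X,\mathbf 1]^T\Delta_1=0$. Suppose that it holds for some $k<L$. If $[F_k,\mathbf 1]$ has rank $N$, then $\Delta_{k+1}=0$ by (1). Otherwise, since $n_k\ge N-1$, this matrix has a kernel vector $(c,c_0)$ with $c\ne0$. For small $a$, the parameters $W_{k+1}+ca^T$ and $b_{k+1}+c_0a$ give another local minimum with the same $\Delta_{k+1}$. By the induction hypothesis, $\Delta_{k+1}(W_{k+1}+ca^T)^T=0$ for all small $a$. Hence $\Delta_{k+1}=0$.

*Case 2.* Apply Lemmas 4.1 and 4.2 with $k=L-1$.

*Case 3.* By Lemma 4.1 we may consider a local minimum of $\Phi_{L-2}$. Let $\delta_j$ be the rows of $\Delta_L$ and put $D_j=\operatorname{diag}\sigma'(g_{L-1,j})$. Suppose that $\delta_i\ne0$ for some $i$. Since $\Delta_LW_L^T=0$, the rank of $W_L$ is at most $m-1$. So $\mathcal E=\ker(W_L^TD_i)$ has dimension at least $n_{L-1}-m+1$.

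Suppose that $W_{L-1}^T\zeta\in\mathcal E$. Moving only $z_i$ in the direction $\zeta$ and applying Lemma 4.3 gives $D_iW_{L-1}^T\zeta\,\delta_i^T=0$. Thus the range of $W_{L-1}^T$ meets $\mathcal E$ only in zero and has dimension at most $m-1$. Consequently $\mathcal K=\ker W_{L-1}^T$ has dimension at least $n_{L-2}-m+1$.

Consider the linear maps $E:\mathbb R^{n_{L-2}}\to\mathcal E$ which vanish on $\mathcal K^\perp$. The equations $W_L^TD_jEz_j=0$ for $j\ne i$ impose at most $(N-1)(m-1)$ linear conditions on them. By hypothesis there is a solution $E\ne0$. The equation for $j=i$ holds for every value of $z_i$. Moving $W_{L-1}^T$ in the direction $E$, Lemma 4.3 gives
$$\sum_jD_jEz_j\,\delta_j^T=0. \tag{2}$$
Choose a small $v\in\mathcal K$ with $Ev\ne0$. Replacing $z_i$ by $z_i+v$ gives a local minimum with the same $D_j$ and $\delta_j$, so (2) holds there as well. Subtracting the two identities yields $D_iEv\,\delta_i^T=0$, a contradiction. ∎

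### 4.2 A Criterion for Suboptimal Local Minima

From now on $l(a)=a^2$.

**Lemma 4.4.** *Every local minimum of $\Phi_k$ gives a local minimum of $\Phi$ with the same output. If all entries of $Y$ lie in $\tau(\mathbb R)$, then $\min\Phi=0$.*

**Proof.** Take $W_j^T=[I,0]$ and $b_j=0$ for $2\le j\le k$. Since $G_1$ is arbitrary, $F_k$ can be any matrix with entries in a certain open interval. In particular we can achieve $F_k=aZ+c\mathbf 1\mathbf 1^T$ for some $a>0$ and $c\in\mathbb R$. An invertible linear change of $(W_{k+1},b_{k+1})$ compensates for $a$ and $c$. The first claim now follows because $F_k$ depends continuously on the lower layers. For the second, use the same construction with $k=L-1$ and $Z=[\tau^{-1}(Y),0]$. ∎

The next lemma is standard; compare Lemma 4.4 of Nguyen and Hein (2017). Note that $\sigma$ is not a polynomial, as it is strictly increasing and bounded from below.

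**Lemma 4.5.** *Let $t_0,\dots,t_n\in\mathbb R^\rho$ be distinct. As $(\alpha,\beta)$ varies, the vectors $(\sigma(\alpha^Tt_i+\beta))_i$ span $\mathbb R^{n+1}$, and the same holds for $\sigma'$. For almost every choice of $n$ units, the feature matrix $F$ of these points makes $[F,\mathbf 1]$ invertible.*

**Proof.** After projecting onto a line which separates the points, we may assume $\rho=1$. If $\sum_ic_i\sigma(\alpha t_i+\beta)$ vanishes identically, differentiation at $\alpha=0$ gives $\sigma^{(k)}(\beta)\sum_ic_it_i^k=0$ for all $k$ and $\beta$. Hence $c=0$. The argument for $\sigma'$ is the same. In particular $\mathbf 1$ can be completed to a basis by $n$ such vectors, so $\det[F,\mathbf 1]$ is a non-zero analytic function of the parameters. ∎

By Lemma 4.4 it suffices to work with a free layer. We discard the layers below it and renumber it as layer 1. We write $\theta$ for the variables of $\Phi_1$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to\theta^*$.

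**Lemma 4.6.** *Suppose that at $\theta^*$ the matrix $[F_{L-1},\mathbf 1]$ has full column rank and the last output unit has zero weights and bias. Let $\varepsilon(\theta)$ be the Frobenius norm of the first $m-1$ columns of $G_L(\theta)-G_L(\theta^*)$. If two samples $i\ne j$ satisfy*
$$f_{L-1,i}-f_{L-1,j}=O(\varepsilon), \tag{3}$$
*then $\theta^*$ is a local minimum of positive value for some $Y$ with entries in $\tau(\mathbb R)$.*

**Proof.** Put $Y=F_L(\theta^*)+\eta(e_i-e_j)e_m^T$ with $\eta>0$ small. Let $h\in\mathbb R^N$ be the last column of $F_L(\theta)-F_L(\theta^*)$. By the rank assumption and $\tau'>0$, the last column of $W_L$ is $O(\|h\|)$. So (3) gives $|h_i-h_j|\le C\varepsilon\|h\|$. Near $\theta^*$ we obtain
$$\Phi_1(\theta)\ge c\,\varepsilon^2+\|h\|^2-2\eta C\varepsilon\|h\|+2\eta^2,$$
where $c,C>0$ do not depend on $\eta$. If $\eta^2C^2\le c$, this is at least $2\eta^2=\Phi_1(\theta^*)$. ∎

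### 4.3 The Quadratic Bound

For $\alpha,\beta\in\mathbb R^n$ put $D(s)=\operatorname{diag}\sigma'(s\alpha+\beta)$, and let $U$ be a matrix with $n$ rows. We call $(\alpha,\beta,U)$ *rigid* on a finite set $S\subset\mathbb R$ if $\alpha_1\ne0$ and the system
$$\xi_1=0,\qquad U^TD(s)(\xi+t_s\alpha)=0\quad(s\in S) \tag{4}$$
in the unknowns $\xi\in\mathbb R^n$ and $(t_s)_{s\in S}$ has only the zero solution. We say that sample $i$ *sits at* $s$ if the first coordinate of $z_i$ at $\theta^*$ equals $s$.

**Lemma 4.7.** *Let $(\alpha,\beta,U)$ be rigid on $S$. Suppose that at $\theta^*$ we have $W_2^T=\alpha e_1^T$ and $b_2=\beta$, and that for every $s\in S$ the points*
$$se_1,\quad se_1+e_2,\quad\dots,\quad se_1+e_{n_1} \tag{5}$$
*occur among the $z_i$. Let $U_\theta\to U$ and $\varepsilon(\theta)\ge0$ satisfy $U_\theta^T(f_{2,i}-f_{2,j})=O(\varepsilon)$ for all pairs sitting at the same $s\in S$. Then*
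$$W_2^T=\hat\alpha w^T+E\qquad\text{with}\qquad\hat\alpha\to\alpha,\quad E=O(\varepsilon),$$
*and $w^T(z_i-z_j)=O(\varepsilon)$ for all these pairs.*

**Proof.** Let $\hat\alpha$ be the first column of $W_2^T$, and let $w^T$ be its first row divided by $\hat\alpha_1$. Then the first row and column of $E$ vanish. For a pair sitting at $s$, put $t=w^T(z_i-z_j)$. The mean value theorem gives
$$\big(U^TD(s)+o(1)\big)\big(t\hat\alpha+E(z_i-z_j)\big)=O(\varepsilon). \tag{6}$$
For the pair $(se_1+e_a,\,se_1)$, with $t=t_{s,a}$, this becomes
$$U^TD(s)(Ee_a+t_{s,a}\alpha)=O(\varepsilon)+o(\|E\|+|t_{s,a}|).$$
By rigidity, the left-hand sides for all $s\in S$ and $a\ge2$ together form an injective linear function of $(E,(t_{s,a}))$. Hence $E=O(\varepsilon)$. Rigidity also implies $U^TD(s)\alpha\ne0$, so (6) gives $t=O(\varepsilon)$ for every pair. ∎

**Proof of Theorem 3.5, case 1.** Take layer $L-2$ as the free layer, so that $L=3$ after renumbering. Put $n=n_2$, $B=\lceil(n-1)/(m-2)\rceil$ and $S=[B]$.

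We first construct a rigid triple in which $U$ has rows $u_j\in\mathbb R^{m-1}$. With $d_j=(\sigma'(\alpha_js+\beta_j))_{s\in S}$, we need the vectors
$$d_j\otimes u_j\quad(2\le j\le n),\qquad e_s\otimes U^TD(s)\alpha\quad(s\in S)$$
to be linearly independent. Fix $\alpha_1=1$, $\beta_1=0$ and $u_1\ne0$. By Lemma 4.5, the possible tensors $d_j\otimes u_j$ span $\mathbb R^B\otimes\mathbb R^{m-1}$, whose dimension is at least $B+n-1$. We can thus choose $n-1$ of them which, together with the $e_s\otimes u_1$, are independent.

Now multiply $u_2,\dots,u_n$ by a small positive number. Then $U^TD(s)\alpha$ is close to $\sigma'(s)u_1$, and the triple is rigid. Rigidity is an open condition. By Lemma 4.5 we may therefore also assume that the vectors $(\sigma(s\alpha+\beta),1)$ for $s=0,\dots,n$ are independent.

Define $\theta^*$ by $W_2^T=\alpha e_1^T$, $b_2=\beta$, $W_3=[U,0]$ and $b_3=0$. As rows of $Z$ take the points (5) for $s\in S$, and $se_1$ for the other $s\in\{0,\dots,n\}$. This uses
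$$n+1+B(n_1-1)\le \frac{n_1n_2}{m-2}+n_1+n_2$$
samples. Place any remaining samples at $0$. For two samples sitting at $s=1$, Lemma 4.7 gives $g_{2,i}-g_{2,j}=O(\varepsilon)$. So (3) holds, and Lemmas 4.6 and 4.4 finish the proof. ∎

### 4.4 The Linear Bound

Lemma 4.7 uses one linear equation for each entry of $E$, which is why it needs many samples. Convexity controls all entries at once with a single simplex of samples, but only to order $\sqrt\varepsilon$. We apply this weaker estimate in two consecutive layers and multiply the two bounds.

**Lemma 4.8.** *Let points $p_0,\dots,p_r$, a matrix $W$ and a vector $b$ depend continuously on $\theta$, and put $g_i=W^Tp_i+b$. Suppose that at $\theta^*$:*

1. *$p_1,\dots,p_r$ are affinely independent, their differences span $\ker W^T$, and $p_0$ is their barycenter.*

*Let $g^*$ be the common value of the $g_i$ at $\theta^*$. Let $Q(\theta,g)$ be a smooth vector-valued map near $(\theta^*,g^*)$, with Jacobian $J$ with respect to $g$ at that point. Suppose further that at $\theta^*$:*

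2. *$J$ is injective on the range of $W^T$;*
3. *there is a $c$ such that $c^TJW^T=0$ and $\nabla_g^2(c^TQ)(\theta^*,g^*)$ is positive definite on $\ker J$.*

*Then*
$$\max_i\|g_i-g_0\|^2=O\Big(\max_i\|Q(\theta,g_i)-Q(\theta,g_0)\|\Big).$$

**Proof.** Put $R=\max_i\|g_i-g_0\|$. If the claim fails, there is a sequence $\theta\to\theta^*$ along which $R>0$ and $Q(\theta,g_i)-Q(\theta,g_0)=o(R^2)$. Passing to a subsequence, $(g_i-g_0)/R\to d_i$. The $d_i$ lie in $\ker J$ and are not all zero.

Let $T$ be the orthogonal complement of $\ker W(\theta^*)^T$. By condition 1 there is a unique decomposition
$$p_0=\sum_{i=1}^r\lambda_ip_i+\nu,\qquad\sum_i\lambda_i=1,\quad\nu\in T,$$
and $\lambda_i\to1/r$. Then $\sum_i\lambda_i(g_i-g_0)=-W^T\nu$. Expand $Q(\theta,g_i)$ around $g_0$ and average with the weights $\lambda_i$. Writing $J_\theta$ for the Jacobian at $(\theta,g_0)$, we obtain
$$J_\theta W^T\nu=\frac{R^2}{2r}\sum_{i=1}^r\nabla_g^2Q(\theta^*,g^*)[d_i,d_i]+o(R^2).$$
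By condition 2, $J_\theta W^T$ converges to a map which is injective on $T$, so $\nu=O(R^2)$. Now multiply by $c^T$. The left side becomes $o(R^2)$, because $c^TJ_\theta W^T\to0$. By condition 3 the right side is at least a positive multiple of $R^2$. This is a contradiction. ∎

To apply this lemma twice, one layer has to provide the convexity for the first application and the simplex for the second.

**Lemma 4.9.** *Let $n\ge6$ and $r=n-3$. There are a matrix $A\in\mathbb R^{n\times3}$ of rank three, a vector $\beta\in\mathbb R^n$ and points $s_0,\dots,s_r,s^*\in\mathbb R^3$ with the following properties. Put*
$$p_i=\sigma(As_i+\beta),\qquad g^*=As^*+\beta,\qquad D=\operatorname{diag}\sigma'(g^*),\qquad K=\operatorname{span}\{p_i-p_0\}.$$

1. *$p_1,\dots,p_r$ are affinely independent with barycenter $p_0$. In particular $\dim K=n-4$.*
2. *$K\cap\operatorname{range}(DA)=\{0\}$.*
3. *There is a $u$ orthogonal to $K+\operatorname{range}(DA)$ such that $\operatorname{diag}(u\circ\sigma''(g^*))$ is positive definite on $D^{-1}K$.*

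**Proof.** Put $\omega=\sigma''/(\sigma')^2$. We first find a sequence $t\to-\infty$ with
$$|t|\,\sigma'(t)\to0,\qquad\omega(t)\to\infty. \tag{7}$$
Let $\psi(x)=1/\sigma'(-x)$, so that $\psi'(x)=\omega(-x)$. As $\sigma$ is bounded from below, $\int_1^\infty dx/\psi(x)$ is finite. Hence $\psi(x)/x$ is unbounded on $[1,\infty)$. For large $C$, let $x$ be the first point of this interval with $\psi(x)/x=C$. The derivative of the quotient is non-negative there, so $\psi'(x)\ge C$. Taking $t=-x$ and $C\to\infty$ gives (7).

Choose $\gamma$ with $\sigma''(\gamma)>0$ and $\sigma^{(k)}(\gamma)\ne0$ for all $k\in[r]$. Put $\vartheta_j=2\pi j/r$ and define $\mu(h)$ by
$$\sigma(\gamma+\mu(h))=\frac1r\sum_{j=1}^r\sigma(\gamma+h\cos\vartheta_j).$$
Since $r\ge3$, we have $\mu(h)\sim\sigma''(\gamma)h^2/(4\sigma'(\gamma))$ as $h\to0$.

Consider the symmetric circulant matrix $\Gamma_{ij}=\sigma(\gamma+h\cos(\vartheta_i-\vartheta_j))$. For $1\le k\le r/2$, its eigenvalue at frequency $\pm k$ is $c_k\sigma^{(k)}(\gamma)h^k+O(h^{k+1})$ as $h\to0$, with $c_k>0$. Indeed, $\cos^k$ is the lowest power of the cosine which contains this frequency modulo $r$. Fix a small $h>0$ for which $\mu(h)>0$ and $\Gamma$ maps $\mathbf 1_r^\perp$ bijectively to itself.

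For small $\delta>0$, let $A$ consist of an upper block $A'$ and a lower block $A''$ with rows
$$(\mu(h),\,h\cos\vartheta_j,\,h\sin\vartheta_j)\quad(j\in[r]),\qquad(\mu(\delta),\,\delta\cos\vartheta_j,\,\delta\sin\vartheta_j)\quad(j\in[3]).$$
Put $\beta=\gamma\mathbf 1$ and
$$s_0=(1,0,0),\qquad s_i=(0,\cos\vartheta_i,\sin\vartheta_i),\qquad s^*=(-1/\mu(\delta),0,0).$$
By the definition of $\mu$, the point $p_0$ is the barycenter of $p_1,\dots,p_r$. The first $r$ entries of $g^*$ equal $t=\gamma-\mu(h)/\mu(\delta)$, and the last three equal $\gamma-1$. Let $\delta\to0$ in such a way that $t$ runs through the sequence (7).

The first $r$ coordinates of $p_1,\dots,p_r$ form the rows of $\Gamma$, and their last three coordinates tend to $\sigma(\gamma)$. So property 1 holds, and $K$ converges to $\mathbf 1_r^\perp\times\{0\}$.

The block $A''$ is invertible, and its inverse has norm $O(1/\mu(\delta))=O(|t|)$. Thus $\sigma'(t)A'(A'')^{-1}\to0$, and $\operatorname{range}(DA)$ converges to $\{0\}\times\mathbb R^3$. This gives property 2 for small $\delta$.

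The hyperplane $K+\operatorname{range}(DA)$ has a normal $u$ which converges to $(\mathbf 1_r,0)$. For a unit vector $\xi\in K$, the quadratic form in property 3 takes at $D^{-1}\xi$ the value
$$\omega(t)\sum_{j\le r}u_j\xi_j^2+\omega(\gamma-1)\sum_{j>r}u_j\xi_j^2 .$$
Uniformly in $\xi$, the first sum tends to one and the second to zero. So property 3 follows from (7). ∎

**Proof of Theorem 3.5, case 2.** Take layer $L-3$ as the free layer, so that $L=4$ after renumbering. Apply Lemma 4.9 with $n=n_2$.

*The parameters.* Let the columns of $U\in\mathbb R^{n_2\times4}$ be a basis of $K^\perp$, and put $t(s)=U^T(\sigma(As+\beta)-p_0)$. This map vanishes at $s_0,\dots,s_r$. By property 2 it is an immersion at $s^*$. We can therefore choose $s_1',\dots,s_{n_3}'$ such that $t(s^*),t(s_1'),\dots,t(s_{n_3}')$ are distinct.

Choose $V\in\mathbb R^{n_3\times4}$ such that the origin is interior to the convex hull of its rows. Choose $\beta'\in\mathbb R^{n_3}$ with $\sigma''(\beta')>0$ entrywise. Both conditions are open. By Lemma 4.5 we may also assume that the vectors $(\sigma(Vt+\beta'),1)$ are independent for the $n_3+1$ values of $t$ above. The matrix $V$ has rank four, and there is a $v$ with positive entries such that $V^T(v\circ\sigma'(\beta'))=0$. Set
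$$W_2^T=[A,0],\quad b_2=\beta,\qquad W_3^T=VU^T,\quad b_3=\beta'-VU^Tp_0,\qquad W_4=[V,v,0],\quad b_4=0.$$
The zero block of $W_4$ is non-empty because $m\ge6$.

*The samples.* The rows of $Z$ lie in $\mathbb R^3\times\mathbb R^{n_1-3}$ and form three groups:

- the $n_1-1$ points $(s^*,z')$, where $z'$ runs through the vertices and the barycenter of a full-dimensional simplex;
- the $n_2-2$ points $(s_a,0)$, $a=0,\dots,r$;
- the $n_3$ points $(s_a',0)$.

Place any remaining samples at $0$. This defines $\theta^*$, and $[F_3,\mathbf 1]$ has full column rank. With $\varepsilon$ as in Lemma 4.6, it remains to prove (3) for two samples $i,j$ of the first group.

*First estimate.* The map $t\mapsto V^T\sigma(Vt+\beta')$ has a positive definite Jacobian. Let $\Lambda$ be the inverse of its restriction to a neighborhood of $t(s^*)$. Define $Q(\theta,g)$ by applying $\Lambda$ to the first four entries of $W_4^T\sigma(W_3^T\sigma(g)+b_3)+b_4$. Then
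$$Q(\theta^*,g)=U^T(\sigma(g)-p_0),\qquad J=U^TD,\qquad\ker J=D^{-1}K.$$
Apply Lemma 4.8 to the rows of $Z$ in the first group, with $W=W_2$. Condition 1 holds by construction. Conditions 2 and 3 are properties 2 and 3 of Lemma 4.9, with $c$ defined by $Uc=u$. The outputs within the group differ by $O(\varepsilon)$, so
$$\xi:=f_{2,i}-f_{2,j}=O(\sqrt\varepsilon). \tag{8}$$

*Second estimate.* Let $p_a(\theta)$ be the second-layer features of the second group. Apply Lemma 4.8 to these points with $W=W_3$, and let $Q$ consist of the first five entries of $W_4^T\sigma(g)+b_4$. At $\theta^*$ we have $\ker W_3^T=K$, which gives condition 1, and the common pre-activation is $\beta'$. Condition 2 holds because $V^T\operatorname{diag}(\sigma'(\beta'))V$ is positive definite. Condition 3 holds with $c=e_5$, by the choice of $v$ and $\beta'$. Hence
$$W_3^T\big(p_a(\theta)-p_1(\theta)\big)=O(\sqrt\varepsilon),\qquad a\in[r]. \tag{9}$$

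*Combining the estimates.* Near $\theta^*$ we can decompose
$$\xi=\sum_{a=2}^r\lambda_a\big(p_a(\theta)-p_1(\theta)\big)+\nu,\qquad\nu\in K^\perp,\quad\lambda_a=O(\|\xi\|).$$
By (8) and (9),
$$g_{3,i}-g_{3,j}=W_3^T\xi=W_3^T\nu+O(\varepsilon).$$
The first four entries of $g_{4,i}-g_{4,j}$ are $O(\varepsilon)$. With $D'=\operatorname{diag}\sigma'(Vt(s^*)+\beta')$, the mean value theorem therefore gives
$$\big(V^TD'VU^T+o(1)\big)\nu=O(\varepsilon).$$
The matrix $V^TD'VU^T$ is injective on $K^\perp$, so $\nu=O(\varepsilon)$. It follows that $g_{3,i}-g_{3,j}=O(\varepsilon)$, which proves (3). Lemmas 4.6 and 4.4 finish the proof. ∎

## 5. Relaxing the Condition on the Labels

The labels in Theorem 3.5 are adapted to the network, and the loss at the local minimum may be small. At the price of a factor of order $m^2$ in the sample size, the first construction works for one-hot labels and has a large loss. Put $\bar y=\frac1{m-2}\sum_{c=3}^me_c$.

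**Theorem 5.1.** *Let $L\ge3$ and $m\ge4$, with a linear output layer and the squared loss. Suppose that the labels are one-hot and every class has $P\ge n_{L-2}n_{L-1}$ samples. Then $\Phi$ has a local minimum whose output is $e_1$ on the first class, $e_2$ on the second class and $\bar y$ on all other classes.*

Its loss is $P(m-3)$. The best constant predictor has loss $P(m-1)$, and the global minimum is zero.

We first construct a rigid curve through the prescribed outputs. Let $y^{(0)},y^{(1)},\dots$ be the sequence $e_1,\bar y,e_2,\bar y$, continued by alternating $e_1$ and $e_2$.

**Lemma 5.2.** *For $n\ge1$ and $\eta>0$ there are nodes $s_0<\dots<s_n$ and $\phi(s)=\sigma(s\alpha+\beta)\in\mathbb R^n$ with the following properties.*

1. *The span of $1,\phi_1,\dots,\phi_n$ has a Lagrange basis $\ell_0,\dots,\ell_n$ for these nodes.*
2. *If $q(s)=\sum_k\ell_k(s)y^{(k)}=U^T\phi(s)+c$, then $(\alpha,\beta,U)$ is rigid on the nodes.*
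3. *For $k\ge1$, a positive multiple of $(\ell_j'(s_k))_{j=0}^n$ has distance less than $\eta$ from the vector with entry $1$ at $k$, entry $-1$ at $k-1$ and zeros elsewhere.*

**Proof.** For $n=1$ take $\phi=\sigma$ and any two nodes. Suppose that the claim holds for $n$, and put $y^*=y^{(n+1)}$.

There are points $s^*>s_n$ arbitrarily close to $s_n$ at which $q'(s^*)$ and $y^*-q(s^*)$ are independent. Otherwise $q$ would lie on a line through $y^*$ on some interval, and hence everywhere by analyticity. This is impossible, since $y^*$ and the values of $q$ together include $e_1$, $e_2$ and $\bar y$. Fix such a point as the new node, so close to $s_n$ that $(\ell_j(s^*))_j$ is within $\eta/2$ of $(0,\dots,0,1)$.

Add the unit $\sigma(\lambda(s-s^*))$, which we normalize as
$$\varphi(s)=\frac{\sigma(\lambda(s-s^*))-\sigma(-\infty)}{\sigma(0)-\sigma(-\infty)}.$$
The function $\lambda\mapsto\sum_{k\le n}\sigma'(\lambda(s_k-s^*))$ is integrable on $(0,\infty)$. So along some sequence $\lambda\to\infty$, both $\varphi$ and $\varphi'$ tend to zero at all old nodes, while $\varphi(s^*)=1$ and $\varphi'(s^*)\to\infty$.

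For large $\lambda$ the new Lagrange basis therefore exists. Its coefficients with respect to $\ell_0,\dots,\ell_n,\varphi$ converge to those of $\ell_j-\ell_j(s^*)\varphi$ and $\varphi$. Thus property 3 persists at the old nodes. At $s^*$, the vector of derivatives divided by $\varphi'(s^*)$ converges to $(-\ell_0(s^*),\dots,-\ell_n(s^*),1)$, so property 3 holds there too.

The old rows of $U$ converge to their previous values. The new row converges to a vector $u^*$ which is a positive multiple of $y^*-q(s^*)$. In (4), replace the unknown $\xi_{n+1}$ by $\chi=\xi_{n+1}+\lambda t_{s^*}$. The new unit enters the equation at an old node $s$ with the factor
$$\sigma'(\lambda(s-s^*))\big(\chi+\lambda(t_s-t_{s^*})\big),$$
whose coefficients tend to zero. So the system converges to the old one together with
$$U^TD(s^*)\xi+t_{s^*}q'(s^*)+\sigma'(0)\chi u^*=0,$$
where $U$, $D$ and $\xi$ refer to the old units. By the induction hypothesis and the choice of $s^*$, the limit system has only the zero solution. The same then holds for large $\lambda$. ∎

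**Proof of Theorem 5.1.** We again reduce to $L=3$ with a free first layer, and use Lemma 5.2 with $n=n_2$.

*The samples.* Divide the classes $3,\dots,m$ into $P$ *cells*, each containing one sample from each of these classes. Assign $P_1=\lceil P/2\rceil$ cells to $s_1$ and $P_3=\lfloor P/2\rfloor$ cells to $s_3$. To each $s_k$ with $k\ge4$ assign $n_1$ samples with label $y^{(k)}$. Assign the remaining samples of the first two classes to $s_0$ and $s_2$, respectively. If $N_k$ is the number of samples at $s_k$, then
$$N_0,N_2\ge P-n_1(n_2-2)/2\ge P/2+n_1>P_1\ge P_3.$$
Every node has at least $n_1$ single samples or cells. Distribute them over the points (5) so that each point is used and all samples of a cell coincide. Define $\theta^*$ by this $Z$ and by $W_2^T=\alpha e_1^T$, $b_2=\beta$, $W_3=U$, $b_3=c$.

*The choice of $\eta$.* For $k\in\{1,3\}$ and real numbers $x_k,x_{k-1}$, the Cauchy–Schwarz inequality gives
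$$\frac{P_k(x_k-x_{k-1})^2}{\|y^{(k)}-y^{(k-1)}\|^2}\le\frac{\frac1{m-2}+\frac{P_k}{N_{k-1}}}{\frac1{m-2}+1}\,\big(N_kx_k^2+N_{k-1}x_{k-1}^2\big).$$
The fraction on the right is less than one. By property 3 and continuity, for small $\eta$ there is a $\kappa<1$ such that
$$\sum_{k\in\{1,3\}}P_k\frac{\|\psi'(s_k)\|^2}{\|q'(s_k)\|^2}\le\kappa^2\sum_{k=0}^nN_k\|\psi(s_k)\|^2 \tag{10}$$
for every vector-valued $\psi$ with components in the span of the $\ell_j$. The positive multiples in property 3 cancel in the quotients.

*Local minimality.* Let $\Pi$ be the orthogonal projection onto $\{e_1,e_2,\bar y\}^\perp$. At $\theta^*$ we have $W_3\Pi=0$ and $\Pi b_3=0$, and the residual of sample $i$ is $\Pi y_i$. Let $h_i$ be the change of its output, and put
$$\varepsilon^2=\sum_i\|(I-\Pi)h_i\|^2,\qquad\rho^2=\sum_i\|\Pi h_i\|^2.$$
Then
$$\Phi_1(\theta)-\Phi_1(\theta^*)=\varepsilon^2+\rho^2-2\sum_i\langle\Pi y_i,h_i\rangle. \tag{11}$$
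Define $\psi(s)=\Pi(W_3^T\phi(s)+b_3)$ with the perturbed $W_3,b_3$ and the unperturbed $\phi$. A sample at $s_k$ satisfies $\Pi h_i=\psi(s_k)+o(\|W_3\Pi\|)$. Property 1 therefore gives $W_3\Pi=O(\rho)$ and $\sum_kN_k\|\psi(s_k)\|^2=(1+o(1))\rho^2$.

Apply Lemma 4.7 with $U_\theta=W_3(I-\Pi)$. Consider a cell $C$ at the node $s_k$, $k=k(C)$, and let $\bar z$ and $\bar f_2$ denote averages over $C$. For $i\in C$ we have $t_i:=w^T(z_i-\bar z)=O(\varepsilon)$. Moreover $E(z_i-\bar z)=o(\varepsilon)$, because the samples of a cell coincide at $\theta^*$. Hence
$$f_{2,i}-\bar f_2=t_i\phi'(s_k)+o(\varepsilon).$$
Multiply this by $(I-\Pi)W_3^T$. Since centering does not increase a sum of squares, we get, with $t_C=(t_i)_{i\in C}$,
$$\sum_C\|q'(s_{k(C)})\|^2\|t_C\|^2\le(1+o(1))\varepsilon^2.$$
Within a cell the residuals sum to zero and the labels are orthonormal. Thus
$$\sum_{i\in C}\langle\Pi y_i,h_i\rangle=\sum_{i\in C}t_i\langle y_i,\psi'(s_k)\rangle+o(\varepsilon\rho)\le\|t_C\|\,\|\psi'(s_k)\|+o(\varepsilon\rho).$$
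Samples outside the cells have zero residual. Summing over the cells and using Cauchy–Schwarz and (10), the sum in (11) is at most $(\kappa+o(1))\varepsilon\rho$. As $\kappa<1$, the expression (11) is non-negative near $\theta^*$. Lemma 4.4 finishes the proof. ∎

## 6. Discussion

For six or more outputs, the rank condition in Theorem 3.1 can be dropped for local minima up to $\Theta(M)$ samples and no further. Up to a constant factor, only the last three hidden layers matter. In particular, no amount of width in earlier layers can replace the rank condition beyond that point.

Some cases with few outputs remain open. Theorem 3.4 holds for every $m$, and it shows that a network with one output and two hidden layers has no suboptimal local minimum. We have no construction for $m\le2$, and for $3\le m\le5$ we have only the quadratic one. Our minima are not strict, and we make no claim about how often gradient methods reach them. It would be interesting to know whether the linear bound is attained by one-hot labels, and whether either bound is attained on an open set of labels.

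## References

Ding, T., Li, D., and Sun, R. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022. arXiv:1911.01413.

Gori, M. and Tesi, A. On the problem of local minima in backpropagation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 14, 1992.

Laurent, T. and von Brecht, J. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

Li, D., Ding, T., and Sun, R. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022. arXiv:1812.11039.

Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.

Nguyen, Q. and Hein, M. The loss surface of deep and wide neural networks. *ICML*, 2017. arXiv:1704.08045.

Nouiehed, M. and Razaviyayn, M. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

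Petzka, H. and Sminchisescu, C. Non-attracting regions of local minima in deep and wide neural networks. *Journal of Machine Learning Research*, 22, 2021.

Soudry, D. and Carmon, Y. No bad local minima: Data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
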